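# The Price of Misspecification in Certifying Pretrained Value Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline-to-online value adaptation must check a pretrained $Q$-function before relying on it. We ask what this check costs in a $d$-dimensional linear MDP of horizon $H$ when every error of the pretrained function is at most $\tau$ or at least $\beta$. This is the misspecified separable model of Li and Zhang (2026). With a simulator, the cost is $\widetilde\Theta(H^3(d/\beta^2+d^2\tau^2/\beta^4))$ samples. Online, there is a threshold near $\tau=\beta/\sqrt d$. Below it, checking an accurate reference loses $\widetilde O(dH^3/\beta+d^2H^4)$ reward, and the first term is optimal. Just above it, a loss of $\widetilde\Omega(d^{5/4}H^3/\beta)$ is unavoidable once the horizon is logarithmic. A polylogarithmic increase in misspecification can therefore raise the cost by a power of $d$. The same jump occurs in linear bandits if separation is dropped.

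## 1 Introduction

A $Q$-function pretrained offline may be nearly right or seriously wrong, and the agent that receives it does not know which. Li and Zhang (2026) model this by *$\beta$-separable value gaps*: up to a uniform perturbation of size $\tau$, each entry of the reference $Q_{\rm ref}$ is either correct or wrong by at least $\beta$. Suppose every policy visits wrong entries with probability at most $\rho$ per stage. Over $K$ episodes of a linear MDP, their algorithm O2O-LSVI then has regret

$$\widetilde O\big(H^4d^3/\beta+H^2\sqrt{\rho d^3K}+HK\tau\big).$$

The first term is paid even when no entry is wrong. It is the cost of checking the reference. Because the check works by learning $Q^\star$ to accuracy $\beta$, this term is the same for every $\tau$. We ask:

> *How much does it cost to certify a pretrained value function, and how does that cost depend on its misspecification?*

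Our contributions are as follows.

- **The exact rate with a simulator.** Certification takes $\widetilde\Theta(H^3(d/\beta^2+d^2\tau^2/\beta^4))$ samples for every $\tau\le\beta/8$.
- **The optimal online rate for small $\tau$.** For $\tau\le\beta/\widetilde O(\sqrt{dH^3})$, we reduce the loss on an accurate reference from $H^4d^3/\beta$ to $dH^3/\beta+d^2H^4$. The first term is optimal, and the guarantee of O2O-LSVI is retained on all other separable references.
- **A discontinuity.** At $\tau\asymp\beta\sqrt{\log d/d}$, the online cost is larger by at least $d^{1/4}$, up to logarithms. The simulator cost changes only logarithmically.

The table shows how the leading term depends on $d$, ignoring logarithms and powers of $H$.

| Setting | $\tau$ just below $\beta/\sqrt d$ | $\tau$ just above $\beta/\sqrt d$ |
|---|---|---|
| Separable, simulator | $d$ | $d$ |
| Separable, online | $d$ | at least $d^{5/4}$ |
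| Not separable, $H=1$ | $d$ | at least $d^{5/4}$ |

We do not determine the exact online rate above the threshold.

## 2 Related Works

**Learning with Value and Action Hints.** The closest work is Li and Zhang (2026). Golowich and Moitra (2022) use predicted $Q$-values in tabular MDPs. Cutkosky et al. (2022) check an action hint on the Euclidean ball at a cost linear in $d$, by repeating one random direction many times. Our online test also repeats a few randomly chosen experiments. Learning a linear MDP from scratch costs $d^2H^3/\epsilon^2$ episodes to leading order (He et al., 2023).

**Testing with Bandit Feedback.** For testing feasibility of a linear program, Gangrade et al. (2024) prove an upper bound quadratic in $d$ and a lower bound linear in $d$. The preprint arXiv:2612.11476 studies how the geometry of the action set governs estimation of the optimal value. Our problem is a tolerant test. For discrete distributions and Gaussian sequences, the price of tolerance varies continuously with the tolerance (Canonne et al., 2022; Kania et al., 2025). Our simulator rate has a similar shape. We know of no earlier jump like the one proved here in linear bandits or linear MDPs.

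**Misspecified Linear Models.** Nearly orthogonal features give lower bounds exponential in $d\tau^2/\beta^2$ when the *model* is misspecified (Du et al., 2020; Lattimore et al., 2020). We use the same features. Here only the reference is misspecified, and that quantity enters linearly.

**Borrowed Techniques.** The upper bounds use Barvinok's (2014) tensor-power approximation of convex bodies, volumetric spanners (Hazan and Karnin, 2016), and Levin's multiscale sampling (see Goldreich, 2017). They also use an elimination loop in the style of Jiang et al. (2017) and Du et al. (2021). The lower bounds use high-probability soft covering (Cuff, 2016), lossless expansion of random hash families (as in Buhrman et al., 2002), and the waiting state of Domingues et al. (2021).

## 3 Preliminaries

We consider an episodic MDP with horizon $H$, fixed initial state $s_1$, and observed rewards $R_h\in[0,1]$. The state and action sets are finite, but their sizes enter no bound. The MDP is linear (Jin et al., 2020): for a known map $\phi$ with $\|\phi(s,a)\|_2\le1$,

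$$r_h=\langle\phi,\theta_h\rangle,\qquad P_h(s'\mid\cdot)=\langle\phi,\mu_h(s')\rangle,$$

where $\|\theta_h\|_2\le\sqrt d$ and $\|\sum_{s'}V(s')\mu_h(s')\|_2\le\sqrt d\,\|V\|_\infty$.

For $f=(f_h)_{h\le H}$ with values in $[0,H]$, let $V^f_h(s)=\max_af_h(s,a)$ and $V^f_{H+1}=0$. Let $\pi^f$ be a greedy policy and let $g^f_h=V^f_h-f_h$ be the gap claimed by $f$. Superscripts $0$ and $\star$ stand for $f=Q_{\rm ref}$ and $f=Q^\star$. For any policy and stopping time $\sigma$, telescoping gives

$$\mathbb E\Big[\mathbf 1\{\sigma\le H\}\Big(V^\star_\sigma(s_\sigma)-\sum_{h\ge\sigma}R_h\Big)\Big]=\mathbb E\sum_{h\ge\sigma}g^\star_h(s_h,a_h).\tag{1}$$

Throughout, $0<\beta\le1$ and $0\le\tau\le\beta/8$. The letters $c$ and $C$ denote small and large absolute constants, which may change between occurrences. The notation $\widetilde O$ hides powers of $\log(dHK/\beta\delta)$, and $\widetilde\Omega$ hides powers of $\log(dH/\beta)$.

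## 4 Certifying a Pretrained Value Function: Setup and Hardness

Write $\Delta_h=Q^\star_h-Q_{{\rm ref},h}$.

**Definition 4.1.** The reference is *separable* if every entry satisfies $|\Delta_h(s,a)|\le\tau$ or $|\Delta_h(s,a)|\ge\beta$. It is *accurate* if $\|\Delta\|_\infty\le\tau$. It is *misleading* if it is separable, is not accurate, and $V_1^\star(s_1)-V_1^{\pi^0}(s_1)\ge\beta$.

Up to replacing $\beta$ by $\beta-\tau$, separability is the misspecified model of Li and Zhang. Accurate references have $\rho=0$.

**Definition 4.2.** A *certifier* accepts every accurate reference and rejects every misleading one, each with probability at least $2/3$. Online, its cost is its worst-case number of episodes. With a simulator, which returns a reward and next state for any $(h,s,a)$, its cost is its worst-case number of queries. The *overhead* of an online algorithm playing policies $\pi^1,\dots,\pi^K$ is

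$$\mathrm{Overhead}(K)=\sum_{k\le K}\big(V_1^{\pi^0}(s_1)-V_1^{\pi^k}(s_1)\big).$$

**Theorem 4.3 (Lower bounds).** Let $d\ge C$, $H\ge6$ and $\beta\le c$.

**(a)** In either access model, every certifier has cost at least
$$\bar n=\widetilde\Omega\Big(\frac{dH^3}{\beta^2}+\frac{d^2H^3\tau^2}{\beta^4}\Big).$$

**(b)** If $\tau\ge C\beta\sqrt{\log d/d}$ and $H\ge C\log(dH/\beta)$, every online certifier has cost at least
$$\bar n=\widetilde\Omega\big(d^{5/4}H^3/\beta^2\big).$$

**(c)** Let $\bar n$ be either bound and let $K\ge2\bar n$. Every online algorithm either has expected regret $\Omega(\beta K)$ on some misleading reference, or has expected overhead $\Omega(\beta\bar n)$ on some accurate reference whose greedy policy is exactly optimal.

The proof is in Appendix C.

**Remark 4.4.** In (b), the misleading instance hides one good action among roughly $\exp(d^{1/4})$ nearly orthogonal ones. This leaves fluctuations of typical size $\beta/\sqrt d$ on all other actions. A Gaussian linear function would imitate them, but its maximum over so many actions is far above $\tau$. We imitate them instead with a random hash table, which takes only $\sqrt d$ distinct values and so remains accurate.

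## 5 Certification under Separable Value Gaps

### 5.1 Proposed Online Algorithm

The algorithm finds $\widetilde O(dH)$ experiments on which every dangerous candidate for $Q^\star$ disagrees with the reference. It then runs only a few of them to high precision.

**Candidates.** Let $\mathcal F$ be a sup-norm $\kappa$-cover of the set of all $f$ with $f_h=\langle\phi,w_h\rangle\in[0,H]$ and $\|w_h\|_2\le2H\sqrt d$, made of members of that set. Then $\log|\mathcal F|=\widetilde O(dH)$, and some $f^\star\in\mathcal F$ is within $\kappa$ of $Q^\star$. Write
$$D^f_h(s,a)=f_h(s,a)-Q_{{\rm ref},h}(s,a),\qquad D^f_h(s)=V^f_h(s)-V^0_h(s).$$

**Probes.** A *probe* $x=(\sigma,\pi)$ follows $\pi^0$ before a stopping time $\sigma$ and follows $\pi$ from then on. When $\sigma\le H$, define

$$G^f=\sum_{h\ge\sigma}g^f_h(s_h,a_h),\qquad S=V^0_\sigma(s_\sigma)-\sum_{h\ge\sigma}R_h,$$
$$Y=G^0-S,\qquad Z^f=D^f_\sigma(s_\sigma)+G^0-G^f.$$

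All four are zero when $\sigma>H$. Thus $Y$ is the return in excess of the reference's prediction, and $Z^f$ is the excess predicted by $f$. Given a level $\lambda$ and a floor $\gamma$, the *price* of an episode of $x$ is

$$\omega(x)=\mathbb E_x\big[G^0+\lambda\mathbf 1\{\sigma\le H\}+\gamma\big].$$

An episode of $\pi^0$ is a probe with $\sigma=\infty$ and has price $\gamma$.

**Lists.** Let $\Lambda=\{\beta/2,\beta,2\beta,\dots\}\cap[0,H]$ and $\ell=32|\Lambda|$. For each $f$, put

$$U^+_h(s)=D^f_h(s,\pi^f_h(s))\,\mathbf 1\{D^f_h(s)\ge0\},\qquad U^-_h(s)=-D^f_h(s,\pi^0_h(s)).$$

Along a trajectory of $\pi^0$, let $\sigma^\pm_{f,\lambda}$ be the first stage with $U^\pm_h(s_h)\ge\lambda$. Let $\sigma_f=\min_\pm\sigma^\pm_{f,\beta/2}$. From episodes of $\pi^0$ we form empirical estimates $\hat A$ of

$$A^\pm(f,\lambda)=\lambda\Pr(\sigma^\pm_{f,\lambda}\le H),\qquad A^0(f)=\mathbb E\sum_{h\ge\sigma_f}g^f_h(s_h,a_h).$$

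Call $f$ *active* at $\lambda\in\Lambda$ if $\hat A^+(f,\lambda)\ge3\gamma$ or $\hat A^-(f,\lambda)\ge3\gamma$.

- If $\lambda$ is the highest level at which $f$ is active, put $f$ on list $\mathcal L_\lambda$. Its probe $x_f$ is $(\sigma^+_{f,\lambda},\pi^f)$ or $(\sigma^-_{f,\lambda},\pi^0)$, according to a sign that is active.
- If $f$ is active nowhere but $\hat A^0(f)\ge4\ell\gamma$, put it on $\mathcal L_{\beta/2}$ with $x_f=(\sigma_f,\pi^0)$.

> **Algorithm 1 (Audit).** The parameters $\kappa,M,B$ are set in Appendix A.
>
> For $\gamma=H,H/2,H/4,\dots$, run one epoch:
>
> 1. Play $\pi^0$ for $\lceil M/\gamma\rceil$ episodes and form the lists.
> 2. For each nonempty list $\mathcal L_\lambda$, start from $t=1$ and do the following.
>    - **Design.** While some $f\in\mathcal L_\lambda$ has $\sum_{i<t}\hat z_i(f)^2\le1/4$, set $x_t=x_f$. Estimate its price to obtain $\nu_t\in[\omega(x_t)/12,\omega(x_t)/3]$. Play $x_t$ for $\lceil M/\nu_t\rceil$ fresh episodes. For every $f'\in\mathcal L_\lambda$, let $\hat z_t(f')$ be the average of $Z^{f'}/\nu_t$. Increase $t$.
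>    - **Test.** Apply the test of Lemma D.2 to the numbers $y_t=\mathbb E_{x_t}Y/\nu_t$. Raise an alarm if it rejects.
>
> Also raise an alarm if the running sum of $S$ over all episodes exceeds $4B$. After an alarm, switch to any fallback algorithm.

### 5.2 Proposed Algorithm with a Simulator

Let $\mathcal U_h$ be the span of $Q_{{\rm ref},h}$ and the coordinates of $\phi$. It contains both $\Delta_h$ and the residual $e_h=r_h+P_hV^0_{h+1}-Q_{{\rm ref},h}$. Set
$$q=1+\lfloor8d\tau^2/\beta^2\rfloor,\qquad N_q=\binom{d+q}{q}.$$
Products of $q$ members of $\mathcal U_h$ span a space of dimension at most $N_q$.

> **Algorithm 2 (Witness test).** For each stage $h$:
>
> 1. Apply Lemma D.1 to the span of these products, obtaining a set $W_h$ of at most $2N_q$ state–action pairs.
> 2. Apply Lemma D.1 to $\mathcal U_h$ with $n=\lceil CH^2d\,(q\log(d+1)+\log(H/\delta))/\beta^2\rceil$, obtaining pairs $p_i$ and coefficients $c_i(\cdot)$.
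> 3. Query each $p_i$ once and set $\hat e_h(p)=\sum_ic_i(p)\big(R_i+V^0_{h+1}(s_i')-Q_{{\rm ref},h}(p_i)\big)$.
>
> Reject if $|\hat e_h(p)|>\beta/2$ for some $h$ and $p\in W_h$. Otherwise accept.

## 6 Theoretical Analysis

### 6.1 Online Interaction

**Theorem 6.1.** There are $B=\widetilde O(dH^3/\beta+d^2H^4)$ and $\tau_0=\beta/\widetilde O(\sqrt{dH^3})$ such that Algorithm 1 satisfies the following with probability at least $1-\delta$.

**(a)** For every separable reference, its regret up to the alarm, or up to episode $K$ if there is none, is $\widetilde O(B)+O(HK\tau)$.

**(b)** If the reference is accurate and $\tau\le\tau_0$, it raises no alarm and $\mathrm{Overhead}(K)\le3B$.

Moreover, for $\tau\le\tau_0$, a single epoch gives an online certifier of cost $\widetilde O(dH^3/\beta^2+d^2H^4/\beta)$.

**Remark 6.2.** Algorithm 1 does not use $\tau$. With O2O-LSVI as the fallback, it satisfies the regret bound quoted in Section 1 for every $\rho$, because $B=\widetilde O(d^3H^4/\beta)$. By Theorem 4.3(c), the term $dH^3/\beta$ in its overhead cannot be improved beyond logarithms.

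Theorems 4.3 and 6.1 together give the discontinuity.

**Corollary 6.3.** Let $H=\lceil C\log d\rceil$ and $\beta=1/d$. Online certification costs $\widetilde\Theta(d/\beta^2)$ episodes for $\tau\le\beta/(\sqrt d\log^Cd)$. It costs $\widetilde\Omega(d^{5/4}/\beta^2)$ episodes for $\tau\ge C\beta\sqrt{\log d/d}$.

### 6.2 Simulator Access and the Role of Separation

**Theorem 6.4.** Algorithm 2 makes $\widetilde O(H^3(d/\beta^2+d^2\tau^2/\beta^4))$ nonadaptive queries. With probability at least $1-\delta$, it accepts an accurate reference and rejects any other separable reference.

This matches Theorem 4.3(a) in all four parameters. The next result shows that separation is needed for this rate.

**Corollary 6.5.** Let $H=1$, $d\ge C$ and $\beta\le c$. Consider distinguishing $\|\Delta\|_\infty\le\tau$ from $\|\Delta\|_\infty\ge\beta$ without assuming separability. Then $\widetilde O(d/\beta^2)$ samples suffice if $\tau\le c\beta/\sqrt d$, and $\widetilde\Omega(d^{5/4}/\beta^2)$ are necessary if $\tau\ge C\beta\sqrt{\log d/d}$.

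**Remark 6.6.** Linearity turns one error of size $\beta$ into an error larger than $\tau$ somewhere in the witness set. Separation then raises that error back to $\beta$. A simulator can inspect the last inaccurate stage directly, where such an error is visible in the Bellman residual. Online, that stage may almost never be reached, and this is how Theorem 4.3(b) defeats separation.

## 7 Conclusion

The optimal cost of checking a pretrained value function depends strongly on $\tau/\beta$. Its leading term is linear in $d$ until $\tau$ reaches about $\beta/\sqrt d$. Beyond that point it grows quadratically in $\tau$ with a simulator, while online it jumps by a power of $d$. Determining the exact size of the jump remains open.

## Appendix A. Proof of Theorem 6.1

### A.1 High Probability Events

Let $\delta'$ be $\delta$ divided by a sufficiently large polynomial in $d,H,K,1/\beta,1/\delta$. Set

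$$T=\lceil CdH\log(2dHK)\rceil,\quad \kappa=\frac{\beta}{CHKT},\quad \Xi=C\Big(T+\log\frac{|\mathcal F|}{\delta'}\Big),\quad M=C\ell H^2\Xi,$$

and $\tau_0=\beta/(7200H\sqrt T)$. Thus $M=\widetilde O(dH^3)$.

An epoch lasts at least $1/\gamma$ episodes, so only floors $\gamma\ge1/(2K)$ are reached. For the analysis, let the last epoch continue past episode $K$. By a union bound, the following hold for every epoch, every list, and the first $T+1$ design iterations, with probability at least $1-\delta/2$.

**(E1)** Every estimate in Step 1 satisfies $|\hat A-A|\le A/2+\gamma$. This is Bernstein's inequality for variables in $[0,H^2]$.

**(E2)** Each $\nu_t$ lies in its stated range. To find it, play $x_t$ until the realized values of $G^0+\lambda\mathbf 1\{\sigma\le H\}+\gamma\le3H^2$ sum to at least $M$. If this takes $n$ episodes, Chernoff's bound gives $M/n\in[\omega/2,2\omega]$. Take $\nu_t=M/(6n)$.

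**(E3)** Every call to Lemma D.2 meets its guarantee.

**(E4)** Let $z_t(f)=\mathbb E_{x_t}Z^f/\nu_t$. For every $f$ on the list, there are $\xi_t\ge0$ with $\sum_t\xi_t\le\Xi$ and

$$|\hat z_t(f)-z_t(f)|\le C\sqrt{\frac{H^2\,\mathbb E_{x_t}|Z^f|\,\xi_t}{\nu_tM}}+\frac{CH^2\xi_t}{M}.\tag{2}$$

To see this, let $\xi_t$ be the least value for which (2) holds. Since $|Z^f|\le2H^2$, Bernstein's inequality gives $\Pr(\xi_t>u\mid\text{past})\le2e^{-u}$. Hence $\mathbb E[e^{\xi_t/2}\mid\text{past}]\le4$. Markov's inequality applied to $\exp(\sum_t\xi_t/2)$ gives the claim.

We work on these events from now on.

### A.2 Supporting Lemmas

**Lemma A.1.** For every probe $x$:

1. $\mathbb E_xZ^{Q^\star}=\mathbb E_xY$ and $Z^{Q_{\rm ref}}=0$.
2. $|Z^f-Z^{f'}|\le3H\|f-f'\|_\infty\mathbf 1\{\sigma\le H\}$.
3. For $f\in\mathcal F$, $\mathbb E_xZ^f=\langle\Phi_x,\Theta_f\rangle$ for vectors in $\mathbb R^{dH+1}$ of norm $\mathrm{poly}(d,H)$.

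*Proof.* Telescoping gives
$$Z^f-Y=\sum_{h\ge\sigma}\big(f_h(s_h,a_h)-R_h-V^f_{h+1}(s_{h+1})\big).$$
The conditional mean of the $h$-th term is $f_h-r_h-P_hV^f_{h+1}$. This vanishes for $f=Q^\star$ and is linear in $\phi$ for $f\in\mathcal F$. Take $\Phi_x$ to consist of $\mathbb E_xY$ and the vectors $\mathbb E_x[\mathbf 1\{\sigma\le h\}\phi(s_h,a_h)]$. The remaining claims follow from the definition of $Z^f$. ∎

Fix $f$, and let $U=\max_h\max_\pm U_h^\pm(s_h)$ along a trajectory of $\pi^0$. Since $D^f_h(s,\pi^0_h(s))\le D^f_h(s)\le D^f_h(s,\pi^f_h(s))$, we have

$$|D^f_h(s)|\le\max_\pm U^\pm_h(s).\tag{3}$$

By (E1), an active sign has $A^\pm\ge\gamma$, and an inactive level has $A^\pm\le8\gamma$. Let $\lambda_1$ be a power-of-two multiple of $\beta/2$. If $f$ is inactive at every level $\lambda'\ge\lambda_1$, then

$$\mathbb E[U\mathbf 1\{U\ge\lambda_1\}]\le\sum_{\lambda'\in\Lambda,\ \lambda'\ge\lambda_1}2\lambda'\Pr(U\ge\lambda')\le\ell\gamma.\tag{4}$$

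**Lemma A.2.** Let $f\in\mathcal L_\lambda$. Then $|\mathbb E_{x_f}Z^f|\ge\omega(x_f)/3$. Moreover, $\mathbb E_x|Z^f|\le|\mathbb E_xZ^f|+4\ell\,\omega(x)$ for every probe $x$.

*Proof.* Write $p=\Pr(\sigma\le H)$, and consider the three kinds of probe on the event $\sigma\le H$.

- For $(\sigma^+_{f,\lambda},\pi^f)$, we have $G^f=0$ and $D^f_\sigma(s_\sigma)\ge0$, so $Z^f\ge G^0$. Keeping only the first term of $G^0$ also gives $Z^f\ge U^+_\sigma\ge\lambda$.
- For $(\sigma^-_{f,\lambda},\pi^0)$, we have $G^0=0$. Keeping only the first term of $G^f$ gives $-Z^f\ge U^-_\sigma\ge\lambda$.
- For $(\sigma_f,\pi^0)$, the price is at most $17\gamma$. Also $\mathbb EG^f\ge2\ell\gamma$ by (E1), and $\mathbb E|D^f_\sigma(s_\sigma)|\le\ell\gamma$ by (3) and (4). Thus $|\mathbb EZ^f|\ge\ell\gamma\ge\omega$.

In the first two cases $\lambda p\ge\gamma$, so $|\mathbb EZ^f|$ dominates each of the three terms of the price. This proves the first claim.

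For the second, $f$ is inactive above $\lambda$, and every probe follows $\pi^0$ before $\sigma$. Hence (3) and (4) give $\mathbb E_x|D^f_\sigma(s_\sigma)|\le2\lambda p+\ell\gamma\le\ell\omega(x)$. Substituting $\mathbb EG^f=\mathbb ED^f_\sigma+\mathbb EG^0-\mathbb EZ^f$ into $\mathbb E|Z^f|\le\mathbb E|D^f_\sigma|+\mathbb EG^0+\mathbb EG^f$ completes the proof. ∎

**Lemma A.3.** Processing one list has total price $\widetilde O(dH^3/\beta+d^2H^4)$. The test rejects if $f^\star$ is on the list. It accepts if the reference is accurate and $\tau\le\tau_0$.

*Proof.* Lemma A.2 gives $\mathbb E_{x_t}|Z^f|/\nu_t\le|z_t(f)|+48\ell$. Take Euclidean norms in (2) over any initial segment of iterations. By the choice of $M$,

$$\|\hat z(f)-z(f)\|\le C\sqrt{\frac{H^2(\|z(f)\|+48\ell)\Xi}{M}}+\frac{CH^2\Xi}{M}\le\frac{1+\|z(f)\|}{16}.\tag{5}$$

The candidate $f$ selected at iteration $t$ therefore has $\sum_{i<t}z_i(f)^2\le1$, while $|z_t(f)|\ge1$ by Lemma A.2. Put
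$$X_t=\Phi_{x_t}/\nu_t,\qquad \Sigma_t=\big(\max_f\|\Theta_f\|\big)^{-2}I+\sum_{i<t}X_iX_i^\top.$$
Then $\|\Theta_f\|^2_{\Sigma_t}\le2$, so $\|X_t\|^2_{\Sigma_t^{-1}}\ge1/2$. Each iteration thus multiplies $\det\Sigma_t$ by at least $3/2$. The trace bound limits its total growth over $t$ iterations to $(1+t\,\mathrm{poly}(d,H,K))^{dH+1}$. Hence the loop ends within $T$ iterations, at total price $O(TM)$.

We have $|Y|\le2H^2$ and
$$\mathbb EY^2\le2H^2\Pr(\sigma\le H)+2H^2\mathbb EG^0\le6H^2\omega/\beta.$$
By Bernstein's inequality, estimating $y_t$ to accuracy $\epsilon\le1$ has price $\widetilde O(H^2/(\beta\epsilon^2))$. Lemma D.2 then bounds the price of the test by $\widetilde O(TH^2/\beta)$.

When the loop ends, every listed $f$ has $\|\hat z(f)\|>1/2$, so $\|z(f)\|>0.4$ by (5). Lemma A.1 gives $\|y-z(f^\star)\|\le36H\kappa\sqrt T/\gamma\le0.1$. If $f^\star$ is listed, then $\|y\|\ge1/4$ and the test rejects.

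If the reference is accurate, Lemma A.1 gives

$$|\mathbb E_xY|\le3H\tau\Pr(\sigma\le H)\le6H\tau\,\omega(x)/\beta.\tag{6}$$

For $\tau\le\tau_0$ this yields $|y_t|\le72H\tau/\beta\le1/(100\sqrt T)$, and the test accepts. ∎

**Lemma A.4.** Suppose the reference is separable and $f^\star$ is on no list of the epoch with floor $\gamma$. Then every probe $x$ satisfies

$$V_1^\star(s_1)-V_1^x(s_1)\le11\ell\gamma+3H(\tau+2\kappa)+\mathbb E_xS.$$

*Proof.* Take $f=f^\star$. It is inactive everywhere, and $A^0(f)\le10\ell\gamma$ by (E1).

Consider a state with $\max_\pm U^\pm_h(s)<\beta/2$. There $\Delta_h(s,\pi^0_h(s))>-\beta$, so separability gives $D^f_h(s,\pi^0_h(s))\ge-\tau-\kappa$. If $D^f_h(s)\ge0$, then $\Delta_h(s,\pi^f_h(s))<\beta$, so separability gives $D^f_h(s)\le\tau+\kappa$. In all cases, such a state satisfies

$$D^f_h(s)\le\tau+\kappa,\qquad g^f_h(s,\pi^0_h(s))=D^f_h(s)-D^f_h(s,\pi^0_h(s))\le2(\tau+\kappa).$$

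Every state before $\sigma_f$ is of this kind. Since $g^\star\le g^f+2\kappa$,
$$\mathbb E_{\pi^0}\sum_hg^\star_h\le10\ell\gamma+2H(\tau+2\kappa).$$
Using (3) and (4) at the remaining states also gives
$$\mathbb E_x\big[\mathbf 1\{\sigma\le H\}(V^\star_\sigma-V^0_\sigma)(s_\sigma)\big]\le\ell\gamma+\tau+2\kappa.$$
By (1), $V_1^\star-V_1^x$ is the sum of this last expectation, $\mathbb E_x\sum_{h<\sigma}g^\star_h$, and $\mathbb E_xS$. The probe follows $\pi^0$ before $\sigma$, so the two displayed bounds prove the lemma. ∎

### A.3 Detailed Proof

There are logarithmically many epochs and lists. By Lemma A.3, the total price is at most a deterministic $B=\widetilde O(dH^3/\beta+d^2H^4)$. Enlarge $B$ so that $B\ge CH^2\log(2K/\delta)/\beta$.

We have $|S|\le H$ and $\mathbb E_xS^2\le2H^2\omega(x)/\beta$. By Freedman's inequality, with probability at least $1-\delta/2$, the running sums of $S$ and of its conditional means differ by at most $B$ while the total price is at most $B$.

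**Part (a).** Up to the alarm, $\sum\mathbb E_xS\le5B+H$. If the epoch with floor $\gamma$ is reached and is not the first, Lemma A.3 shows that $f^\star$ was on no list in the previous epoch. So Lemma A.4 applies with $2\gamma$. In the first epoch its conclusion is trivial. Each episode has price at least its floor, so the regret is at most
$$22\ell B+3HK(\tau+2\kappa)+5B+H.$$

**Part (b).** No test rejects. By (6), $\mathbb E_xS=\mathbb E_xG^0-\mathbb E_xY\le2\omega(x)$. The running sum of $S$ therefore stays at most $3B$, and there is no alarm. Since $V^{\pi^0}\le V^\star\le V^0+\tau$, an episode of $x$ has overhead at most $\tau\Pr(\sigma\le H)+\mathbb E_xS\le3\omega(x)$.

**The certifier.** Run one epoch with $\gamma=\beta/(22\ell)$, using $K=\lceil1/\gamma\rceil$ in the parameters. Reject if a test rejects or the epoch exceeds $B/\gamma$ episodes. An accurate reference is accepted by Lemma A.3. If a separable reference is accepted, Lemma A.4 with $x=\pi^0$ gives $V_1^\star-V_1^{\pi^0}<\beta$. ∎

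## Appendix B. Proofs of Theorem 6.4 and Corollary 6.5

**Proof of Theorem 6.4.** For $u\in\mathcal U_h$, apply Lemma D.1 to $u^q$ and use Cauchy–Schwarz. This gives $\|u\|_\infty^{2q}\le2N_q\max_{W_h}|u|^{2q}$. Since $N_q^{1/q}\le e(1+d/q)$, if $|u|\le\tau$ on $W_h$ then

$$\|u\|^2_\infty\le2e\big(\tau^2+d\tau^2/q\big)\le2e\big(\tfrac1{64}+\tfrac18\big)\beta^2<\beta^2.\tag{7}$$

The estimate $\hat e_h(p)$ is unbiased, and $\sum_ic_i(p)^2\le2(d+1)/n$. Also $|W_h|\le2(d+1)^q$. Hoeffding's inequality and a union bound give $|\hat e_h-e_h|\le\beta/8$ on every $W_h$, with probability at least $1-\delta$.

Now $e_h=\Delta_h-P_h(V^\star_{h+1}-V^0_{h+1})$. If the reference is accurate, then $|e_h|\le2\tau\le\beta/4$, and the algorithm accepts.

Otherwise, let $h$ be the last stage with $\|\Delta_h\|_\infty\ge\beta$. By (7), some $p\in W_h$ has $|\Delta_h(p)|>\tau$. Separability then gives $|\Delta_h(p)|\ge\beta$. Stage $h+1$ is accurate, so $|e_h(p)|\ge\beta-\tau\ge7\beta/8$, and the algorithm rejects. ∎

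**Proof of Corollary 6.5.** Apply Lemma D.1 to $\mathcal U_1$ with $2(d+1)$ points, so that $\|\Delta\|_\infty^2\le\sum_i\Delta(p_i)^2$. Lemma D.2 with $y_i=\Delta(p_i)/\beta$ gives the upper bound.

For the lower bound, take $Q_{\rm ref}\equiv1/2$ and Bernoulli rewards of mean $1/2+f(a)$. Use Lemma C.1(iii) with $b=\beta$ and the largest admissible $q$, together with the arm features of Section C.1. If no $q$ is admissible, then $d^{1/4}$ is polylogarithmic and Lemma C.1(i) suffices. ∎

## Appendix C. Proof of Theorem 4.3

### C.1 Construction

Let $H'=\lfloor H/2\rfloor$, $b=4\beta/H'$ and $m=\lfloor(d-6)/4\rfloor$. The states are *home* (initial), *play*, *good* and *bad*. The last two are absorbing. The only reward is $1$ in *good* during each of the last $H'$ stages.

For an integer $J\ge1$, divide the first $H'$ stages into $I=\lfloor H'/(J+2)\rfloor$ blocks of length $J+2$. Each block has its own function $f:[N]\to[-1/4,1/4]$ on a set of arms, and an offset $o\in\{0,b\}$.

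- At the first stage of a block, *home* has three actions. *Wait* stays at *home*. *Enter* moves to *play*. *Safe* moves to *good* with probability $1/2+\beta/H'$ and otherwise to *bad*.
- At each of the next $J$ stages, arm $a$ in *play* stays there with probability $1/2$. It moves to *good* and *bad* with probabilities $\frac12(\frac12+f(a))$ and $\frac12(\frac12-f(a))$.
- At the last stage of the block, *play* moves to *good* with probability $1/2+o$ and otherwise to *bad*.

At all other stages, *home* stays put and *play* moves to *bad*.

The functions $f$ will lie in a known linear space of dimension at most $2m$. Lemma D.1 represents them as $f(a)=\sum_{i\le4m}c_i(a)f(a_i)$ with $\|c(a)\|\le1$. Give arm $a$ the feature $(1,c(a))/\sqrt2$. Use five further unit vectors for the three actions at *home* and the two absorbing states. This is a linear MDP, since $\|\sum_{s'}V(s')\mu_h(s')\|^2\le7+m/2\le d$ whenever $\|V\|_\infty\le1$.

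The reference is the optimal $Q$-function of the instance with $f=0$ and $o=0$ in all blocks. Its greedy policy never enters and has value $H'/2+\beta$. Within a block, the error at *play* equals $H'o$ at the last stage. At the arm stages it satisfies

$$\Delta_h(\textit{play},a)=\tfrac12H'f(a)+\tfrac12\max_{a'}\Delta_{h+1}(\textit{play},a').\tag{8}$$

### C.2 Supporting Lemmas

Consider a bandit in which pulling arm $a$ returns a coin of mean $1/2+f(a)$. Call two priors on $f$ *$n$-indistinguishable* if every adaptive strategy with at most $n$ pulls produces transcript laws within total variation $0.1$.

**Lemma C.1.** Let $m\ge C$, $0<b\le1/12$ and $L=\log(m/b)$. In each case below there are $n$-indistinguishable priors $\mathsf P_0,\mathsf P_1$, supported in a common linear space of dimension at most $2m$. Under $\mathsf P_0$, $\|f\|_\infty\le\eta_0b$. Under $\mathsf P_1$, one arm has value in $[b,3b]$ and all others have absolute value at most $\eta_1b$.

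**(i)** $\eta_0=\eta_1=0$ and $n=\lfloor cm/b^2\rfloor$.

**(ii)** For any $q\in[CL,cm]$: $\eta_0=\eta_1=C\sqrt{q/m}$ and $n=\lfloor cmq/(b^2L)\rfloor$.

**(iii)** For any $q\in[CL,cm^{1/4}L^{-3/2}]$: $\eta_0=C\sqrt{\log m/m}$, with $\eta_1$ and $n$ as in (ii).

*Proof.* It suffices to consider deterministic strategies making exactly $n$ pulls.

For (i), take $m$ arms and compare $f=0$ with $f=b\mathbf 1_{\{j\}}$ for uniform $j$. The KL divergence from the first law, averaged over $j$, is at most $4nb^2/m$. Apply Pinsker's inequality.

For (ii) and (iii), we compare four priors in turn: a planted codeword, a Gaussian linear function, independent Gaussian values, and a random hash table.

**Step 1: Gaussian observations.** Let $\varsigma^2=c/L$. A *smoothed coin* draws $\xi\sim\mathcal N(0,1)$ and has mean $1/2+f(a)+\varsigma\xi$, clipped to $[0,1]$. For $|f(a)|\le1/4$, its overall mean differs from $1/2+f(a)$ by at most $e^{-1/(32\varsigma^2)}\le1/(100n)$, because $n\le e^{2L}$. We may therefore use smoothed coins at a total variation cost of $0.01$ for each of the two final priors.

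Write $f=2b\zeta/\sqrt m$. A smoothed coin can be generated from the observation
$$y_t=\alpha\zeta(a_t)+\xi_t,\qquad \alpha=\frac{2b}{\varsigma\sqrt m}.$$
The constants can be chosen so that $\alpha^2\le CL/m\le1$ and $v:=n\alpha^2\le q/400$.

**Step 2: A planted codeword resembles a Gaussian linear function.** Let $N=\lceil e^q\rceil$. Draw $\vartheta_1,\dots,\vartheta_N$ independently from $\mathcal N(0,I_m)$. Put $u_a=\vartheta_a/\|\vartheta_a\|$ and $\zeta_\vartheta(a)=\langle u_a,\vartheta\rangle$. With probability at least $0.9$, for all $a\ne a'$,

$$\tfrac12\sqrt m\le\|\vartheta_a\|\le\tfrac32\sqrt m,\qquad|\langle u_a,u_{a'}\rangle|\le C\sqrt{q/m}.\tag{9}$$

Let $\mathsf P_1$ choose $\vartheta=\vartheta_j$ for uniform $j$. By (9), it has the required shape.

For a sequence $\mathsf t$ of $n$ arms and coin outcomes, let $p_\vartheta(\mathsf t)$ be the product of the smoothed-coin probabilities. Let $p(\mathsf t)$ be its mean over Gaussian $\vartheta$, and $p_1(\mathsf t)$ its mean under $\mathsf P_1$.

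Fix $\mathsf t$ and condition on the codewords of the arms appearing in it. For the remaining indices $j$, the variables $\min\{p_{\vartheta_j}(\mathsf t)/p(\mathsf t),e^{q/4}\}$ are i.i.d. By Hoeffding's inequality, their average falls more than $0.01$ below its mean with probability at most $\exp(-ce^{q/2})$. There are $(2N)^n$ sequences and $q\ge CL$. So we can fix codewords satisfying (9) for which, for every $\mathsf t$,

$$(p-p_1)_+\le(0.01+n/N)\,p+\mathbb E_\vartheta\big(p_\vartheta-e^{q/4}p\big)_+.$$

Summing over the transcripts of any strategy bounds the total variation by
$$0.02+\Pr\big(\log(p_\vartheta/p)>q/4\big),$$
where $\vartheta$ is Gaussian and generates the transcript.

The mean of $\log(p_\vartheta/p)$ is the mutual information between $\vartheta$ and the transcript. With the more informative observations $y_t$, the posterior is Gaussian and $\zeta_\vartheta(a_t)$ has conditional variance at most $1$. The information is thus at most $\frac n2\log(1+\alpha^2)\le v/2$. The negative part of a log-likelihood ratio has mean at most $1$. Markov's inequality bounds the last probability by $(2v+4)/q\le0.01$.

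Hence the total variation is at most $0.03$ for every strategy. For (ii), let $\mathsf P_0$ be the Gaussian prior conditioned on $\|\zeta_\vartheta\|_\infty\le C\sqrt q$. This event has probability at least $0.99$, which proves (ii).

**Step 3: The Gaussian linear function resembles independent values.** From now on assume (iii), and let the strategy observe $y_t$. The prior $\zeta_\vartheta$ is Gaussian with unit variances and covariances $\Sigma_{aa'}=\langle u_a,u_{a'}\rangle$. We compare it with $\zeta\sim\mathcal N(0,I_N)$.

For a transcript event $E$, the function $\Psi(\zeta)=\Pr_\zeta(E)$ is smooth with bounded derivatives. Differentiating the likelihood gives, for $a\ne a'$,
$$\partial_a\partial_{a'}\Psi=\mathbb E_\zeta[\mathbf 1_E\,\Gamma_a\Gamma_{a'}],\qquad\Gamma_a=\alpha\sum_{t:a_t=a}\xi_t.$$

Interpolate linearly between the two covariance matrices. Their diagonals agree. By Gaussian integration by parts, the derivative of $\mathbb E\Psi$ along the interpolation is the expectation of $\mathbf 1_E$ times

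$$\frac12\sum_{a\ne a'}\Sigma_{aa'}\Gamma_a\Gamma_{a'}=\sum_t\alpha\xi_tX_t(a_t),\qquad X_t(a)=\alpha\sum_{t'<t}\xi_{t'}\Sigma_{aa_{t'}}\mathbf 1\{a_{t'}\ne a\}.$$

For fixed $a$, $X_t(a)$ is a martingale, and by (9) it is sub-Gaussian with variance proxy $Cvq/m$. Taking the maximum over $N$ arms gives $\mathbb E\max_aX_t(a)^2\le Cvq^2/m$. The displayed sum is also a martingale, so its second moment is at most $Cv^2q^2/m$. The total variation is therefore at most $Cq^2/\sqrt m\le0.01$.

**Step 4: A hash family with few collisions.** Let $F=\lfloor\sqrt m\rfloor$. There exist maps $\chi_1,\dots,\chi_F:[N]\to[F]$ such that every set $A$ of $r$ arms satisfies

$$\sum_{i\le F}\#\{a\in A:\chi_i(a)\in\chi_i(A\setminus\{a\})\}\le4r^2+6rq.\tag{10}$$

Indeed, choose the maps uniformly and expose their $Fr$ values on $A$ one at a time. Each repeats an earlier value of the same map with conditional probability at most $r/F$. The number $X$ of repeats therefore satisfies $\mathbb Ee^X\le e^{2r^2}$, so $\Pr(X>2r^2+3rq)\le e^{-3rq}$. The left side of (10) is at most $2X$. A union bound over at most $e^{2rq}$ sets of each size proves existence.

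We need a weighted version. Let $w_a\ge0$ sum to $v$. Let $W_{i,a}$ be the total weight of the arms $a'\ne a$ with $\chi_i(a')=\chi_i(a)$. For $p\le1$, include each arm in $A$ independently with probability $1-e^{-pw_a}$. Taking expectations in (10) and using $v\le q$ gives
$$\sum_{i,a}\min(1,pw_a)\min(1,pW_{i,a})\le Cpvq.$$

Consider $p^{-1}\min(1,pw)\min(1,pW)$. If $\min(w,W)\le1$, it equals $\min(w,W,wW)$ at $p=1$. Otherwise it is at least $\min(w,W)/2$ for some dyadic $p\in[1/v,1]$. Summing over these $O(L)$ values of $p$ yields

$$\frac1F\sum_{i,a}\min(w_a,W_{i,a},w_aW_{i,a})\le\frac{CLq^2}{F}.\tag{11}$$

**Step 5: Independent values resemble a random hash table.** Let $\mathbb Q$ be the transcript law under $\zeta\sim\mathcal N(0,I_N)$. Let $\mathbb Q_i$ be the law when $\zeta$ is constant on each bucket of $\chi_i$, with independent standard Gaussian bucket values. We bound $\mathrm{KL}(\mathbb Q\|\mathbb Q_i)$ by the chain rule.

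Give each pull weight $\alpha^2$. Just before pull $t$, let $w$ and $S$ be the total weight and the sum of $\alpha y_{t'}$ over earlier pulls of $a_t$. Let $W$ and $S'$ be the same quantities for the other arms in its bucket.

Both predictive laws of $y_t$ are Gaussian, with variances in $[1,1+\alpha^2]$. Their means differ by $\alpha\varepsilon_t$, where
$$\varepsilon_t=\frac{S+S'}{1+w+W}-\frac S{1+w}=\frac{S'-WS/(1+w)}{1+w+W}.$$
This pull contributes at most $\alpha^4+\alpha^2\varepsilon_t^2/2$ to the divergence.

To control $S$ and $S'$ under $\mathbb Q$, consider the following $F+2n$ predictable subsequences of pulls:

- the pulls in each bucket;
- for each $t_0$, the pulls of $a_{t_0}$ from time $t_0$ on;
- for each $t_0$, the later pulls of other arms in the bucket of $a_{t_0}$.

Pad each subsequence with fresh noise. The sum of its first $r$ noise terms, divided by $\sqrt r$, is standard Gaussian. So is the value of $\zeta$ at each newly pulled arm. Let $G$ be the largest absolute value of these variables over $r\le n$. There are at most $e^{CL}$ of them, so $\mathbb E(G^2-CL)_+\le m^{-2}$ for a larger $C$.

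By definition, $|S|\le G(w+\sqrt w)$. Splitting the noise in $S'$ at the first pull of $a_t$ gives $|S'|\le G(W+2\sqrt W)$. Hence
$$\varepsilon_t^2\le CG^2\,\frac{W}{1+w+W}.$$

Let $w_a$ and $W_{i,a}$ be the final weights. The fraction is increasing in $W$. Summing $\alpha^2W/(1+w+W)$ over the pulls of $a$ therefore gives at most
$$\min\big\{w_a,\ w_aW_{i,a},\ W_{i,a}(1+\log(1+v))\big\}\le CL\min(w_a,W_{i,a},w_aW_{i,a}).$$

The law $\mathbb Q$ does not depend on $i$, and (11) holds for every realized weight vector. Splitting $G^2$ at $CL$ and averaging over $i$ gives

$$\frac1F\sum_i\mathrm{KL}(\mathbb Q\|\mathbb Q_i)\le v\alpha^2+\frac{CL^3q^2}{F}+\frac{Cv}{m^2}\le10^{-4}.$$

By Pinsker's inequality, $\mathbb Q$ is within $0.01$ of the uniform mixture of the $\mathbb Q_i$.

Let $\mathsf P_0$ be the corresponding mixture prior, conditioned on all $F$ bucket values having absolute value at most $C\sqrt{\log m}$. This event has probability at least $0.99$. These functions lie in the span of $F^2\le m$ bucket indicators, and those of $\mathsf P_1$ span at most $m$ further dimensions. The errors from smoothing, conditioning, and Steps 2, 3 and 5 total at most $0.08$. This proves (iii). ∎

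### C.3 Detailed Proof

Under the *null*, all blocks draw $f$ independently from $\mathsf P_0$ and have $o=0$. Under the *alternative*, one uniformly chosen special block draws $f$ from $\mathsf P_1$ instead. We use the following parameters.

- For (a), take $J=1$, $o=0$, and Lemma C.1(ii) with $q=cm\tau^2/\beta^2$.
- For (b), take Lemma C.1(iii) with $q=cm^{1/4}L^{-3/2}$. Set $J=\lceil\log_2(100n)\rceil=O(L)$, and give the special block $o=b$. The hypothesis on $H$ ensures $I\ge1$.

If the chosen $q$ is below $CL$, use Lemma C.1(i) with $J=1$ and $o=0$ instead. This gives $\Omega(dH^3/\beta^2)$, which is then within a power of $L$ of the claimed bound.

**The null is accurate.** In each case $4\eta_0\beta\le\tau$. By (8), all errors at *play* and at *enter* are at most $\tau$. Thus $\pi^0$ is optimal and all other entries are exact. The action *enter* has gap at least $\beta-\tau$.

**The alternative is misleading.** When $J=1$ and $o=0$, (8) shows that the planted arm has error at least $2\beta$. Every other arm has error of magnitude at most $2\eta_1\beta\le\tau$.

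When $o=b$, backward induction in (8) gives $\max_a\Delta_h(\textit{play},a)\ge4\beta$ at the last stage and at every arm stage of the special block. Every entry there then has error at least $2\beta-2\eta_1\beta\ge\beta$.

In both cases, entering the special block has error at least $2\beta$. Staying at *home* before that block has error at least $\beta$. All remaining entries are accurate. So the reference is separable, and every episode that never enters has total gap at least $\beta$.

**The two cases are indistinguishable.** A *visit* to a block is an episode that enters it or, in part (a), a simulator query at one of its *play* entries. Suppose an algorithm makes at most $\bar n=In/(100J)$ visits in total.

Choose a uniform special block under the null as well. Stop the algorithm if it is about to exceed $n/J$ visits to that block. When the alternative has $o=b$, also stop if it reaches *play* at that block's last stage.

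Under the null, the special block is independent of the transcript. The first stop therefore has probability at most $0.01$ by Markov's inequality. The second has probability at most $n2^{-J}\le0.01$.

The stopped interaction can be simulated using at most $n$ pulls of the special block's bandit. By Lemma C.1, the unstopped transcript laws are within total variation $0.12$. No certifier can therefore have cost at most $\bar n$.

Substituting the parameters gives
$$\bar n\ge\frac{c\,d^2H^3\tau^2}{\beta^4L}\ \text{ in (a)},\qquad\bar n\ge\frac{c\,d^{5/4}H^3}{\beta^2L^{9/2}}\ \text{ in (b)}.$$
In (a), the condition $q\ge CL$ makes this at least $c\,dH^3/\beta^2$ as well.

**Part (c).** Apply the comparison to the algorithm halted just before it exceeds $\bar n$ visits. If it would exceed them with probability at least $1/2$ under the null, its expected overhead is at least $(\beta-\tau)\bar n/2$. Otherwise, under the alternative it makes at most $\bar n$ visits with probability at least $0.38$. By (1), its expected regret is then at least $0.38\,\beta(K-\bar n)$. In either case some instance attains the prior average. ∎

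## Appendix D. Technical Lemmas

**Lemma D.1 (Volumetric spanner).** Let $\mathcal U$ be a linear space of functions on a finite set, of dimension at most $m$, and let $n\ge2m$. There are points $p_1,\dots,p_n$, possibly repeated, and coefficients $c_i(p)$ such that
$$u(p)=\sum_ic_i(p)u(p_i)\ \text{ for all }u\in\mathcal U,\qquad\sum_ic_i(p)^2\le2m/n.$$

*Proof.* We may assume the dimension is exactly $m$. Let $\psi(p)\in\mathbb R^m$ evaluate a basis at $p$. Choose the points to maximize the determinant of $\Sigma=\sum_i\psi(p_i)\psi(p_i)^\top$. Set $c_i(p)=\psi(p)^\top\Sigma^{-1}\psi(p_i)$. These coefficients reproduce $\mathcal U$, and their squares sum to $l=\|\psi(p)\|^2_{\Sigma^{-1}}$.

Append $p$ to the list. The $n+1$ leverage scores sum to $m$, and deleting a point multiplies the determinant by one minus its score. By maximality, $p$ has the smallest score. Thus $l/(1+l)\le m/(n+1)$, which gives $l\le2m/n$. ∎

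**Lemma D.2 (Multiscale sampling).** Suppose each coordinate of $y\in\mathbb R^T$ can be estimated to any accuracy $\epsilon\le1$, with failure probability $\delta''$, at cost $O(v\log(2/\delta'')/\epsilon^2)$. Then there is a test of cost $Tv\cdot\mathrm{polylog}(T/\delta')$ that, with probability at least $1-\delta'$, rejects if $\|y\|_2\ge1/4$ and accepts if $\|y\|_\infty\le1/(100\sqrt T)$.

*Proof.* Let $J$ be the least integer with $4^J\ge32T$. For each $j=0,\dots,J$, sample $\lceil128JT4^{-j}\log(2/\delta')\rceil$ coordinates uniformly. Estimate each to accuracy $2^{-j}/4$, with total failure probability $\delta'/2$. Reject if any estimate has absolute value at least $2^{-j}/2$. Since $4^J<128T$, the cost is as claimed.

If $\|y\|_\infty\le1/(100\sqrt T)\le2^{-J}/8$, no correct estimate causes rejection.

Suppose instead that $\|y\|_2\ge1/4$, and let $N_j=\#\{t:|y_t|\ge2^{-j}\}$. Either $N_0\ge1$, or
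$$\tfrac1{16}\le T4^{-J}+\sum_{j=1}^J4^{1-j}N_j.$$
In both cases some $j$ has $N_j\ge4^j/(128J)$. The sample at that scale contains such a coordinate with probability at least $1-\delta'/2$, and the test rejects. ∎

## Appendix E. Limitations

Above the threshold, we prove only lower bounds for online interaction and do not claim that the exponent $5/4$ is optimal. The online threshold is located up to a factor $\widetilde O(H^{3/2})$, and we do not know whether the additive term $d^2H^4$ is necessary. The improved overhead applies to accurate references; after an alarm, the guarantee is that of the fallback. Both algorithms enumerate sets that can be exponentially large, so the results are statistical rather than computational.
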